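# The Exact Worst-Case Rate of Inertial Bregman Splitting for Image Colorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the worst-case rate of the inertial Bregman scheme of Tan, Pierre and Nikolova for image colorization. This scheme replaces a projection onto the simplex by a cheaper entropic step, and we ask how many iterations the substitution costs. For arbitrary entropic stepsizes $\sigma_k$, the best mean-square stationarity residual over $K$ iterations has worst-case order exactly $1/(1+T_K)$, where $T_K=\sum_{k\le K}\sigma_k/(1+\sigma_1+\dots+\sigma_k)$. With a constant stepsize, accuracy $\varepsilon$ thus takes $\exp(\Theta(\varepsilon^{-2}))$ iterations, against $O(\varepsilon^{-2})$ with the projection. The law is the same for all inertial parameters in $[0,1]$ and for the Shannon, Burg and Tsallis entropies. Geometrically increasing stepsizes remove the loss.

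## 1 Introduction

### 1.1 Voting in Image Colorization

Exemplar-based colorization proposes several candidate colors for each pixel of a gray-scale image. The model of Pierre et al. [13] chooses among them by minimizing a biconvex functional of a chrominance image $u$ and a field of votes $w$, which lies in a simplex at each pixel. The candidate with the largest vote is selected.

The ASAP algorithm [11] applies to this model, and updates the votes by projection onto the simplex. Tan, Pierre and Nikolova [14] added inertia to the chrominance update and replaced the projection by an explicit entropic step. They observed a faster decrease of the energy and a lower time per iteration, but proved no rate.

This leaves open what the entropic step costs in number of iterations. Two features of their method allow a complete answer. First, the functional is linear in $w$, so every stepsize is admissible for the votes. Second, the difference between the costs of two candidates is affine in $u$. As a result, the entropic votes depend on the past only through a weighted mean of *all* previous images and the sum of the stepsizes. The progress of the algorithm is limited by the speed at which this mean can move.

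### 1.2 Complexity of Bregman Methods

It is known that entropic methods can stall near the boundary. Chen, Li and So [6] showed that they can stay near a nonstationary point for any prescribed time. Convergence of the iterates of Bregman proximal methods was obtained in [5, 7] under Łojasiewicz-type hypotheses, for a fixed problem. For general smooth objectives, the related follow-the-regularized-leader dynamics may never approach stationarity [2].

The closest quantitative results concern games. Exponential lower bounds were proved for dual averaging by Wu, Xu and Yao [15], and for fictitious play by Panageas et al. [12]. Anagnostides et al. [1] constructed $m\times m$ potential games where follow-the-regularized-leader, with constant or polynomially decreasing stepsizes, needs $2^{\Omega(m\log m)}$ iterations to reach a Nash gap $1/\mathrm{poly}(m)$. They also gave an upper bound $\exp(O(\varepsilon^{-2}))$ for a modified method, which rejects updates that gain less than $\varepsilon$. These lower bounds rest on a chain of changes, each of which must overcome the whole accumulated history. Our example uses this mechanism too.

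For the colorization model and its projected gradient residual, we obtain upper and lower bounds that agree up to a constant factor, for *every* stepsize sequence. The upper bound holds for the unmodified algorithm and is uniform in the image size. The lower bound holds within the model itself, with the model parameters and initialization of [14], on an open set of images whose critical points all give the same selection. On suitable $n\times n$ images, constant entropic steps need $e^{\Theta(n)}$ iterations to find this selection, whereas projected steps need $O(n)$.

Several tools are borrowed. The averaged form of mirror descent is classical [3, 10]. The upper bound combines the inertial inequality of [4] with an energy of averages, in the spirit of Monderer and Shapley's analysis of fictitious play [9]. The lower bound uses exponential weights in space, as in finite-speed estimates of Lieb–Robinson type [8]. Its main point is that the relevant time is $T_k$ rather than $k$.

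Section 2 recalls the model and the algorithm, and Section 3 gathers preliminary lemmas. The upper bound is proved in Section 4. Section 5 gives the lower bound and the main result, Proposition 5. The choice of the stepsizes is discussed in Section 6.

## 2 Variational Model and Algorithm

### 2.1 Variational Model

Let $\Omega=\{1,\dots,n\}\times\{1,\dots,m\}$ and $N=nm$. A pixel is written $x=(x_1,x_2)$. We denote by $|\cdot|$ the Euclidean norm at one pixel, by $\|\cdot\|$ the Euclidean norm over $\Omega$, and set $\|u\|_\infty=\max_x|u(x)|$. The discrete gradient $\nabla$ uses forward differences with symmetric boundary conditions. Thus $\Lambda=\nabla^*\nabla$ is the graph Laplacian of the grid, and $0\preceq\Lambda\preceq8I$.

The chrominance range $\mathcal R\subset\mathbb R^2$ is a compact rectangle with $0$ in its interior. An *image* consists of $\Omega$, a luminance $Y:\Omega\to\mathbb R$ and candidates $c_1,\dots,c_C:\Omega\to\mathcal R$, with $C\ge2$. Let $\mathcal U=\mathcal R^\Omega$, and let $\Sigma$ be the product over $\Omega$ of the probability simplices of $\mathbb R^C$. The model of [13, 14] is the minimization over $\mathcal U\times\Sigma$ of

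$$J(u,w)=F(u)+\langle w,d(u)\rangle,\qquad d_i(u)(x)=\frac\lambda2|u(x)-c_i(x)|^2,$$

where $\lambda>0$ and $F$ is the coupled total variation

$$F(u)=\sum_{x\in\Omega}\sqrt{\max\{a^2,\gamma|\nabla Y(x)|^2\}+|\nabla u(x)|^2}.$$

Here $a,\gamma>0$, and $a^2$ is the threshold called $\alpha$ in [14]. The function $F$ is convex, and its gradient is Lipschitz continuous with modulus $L=8/a$. With $c[w]=\sum_iw_ic_i$, one has $\nabla_uJ=\nabla F(u)+\lambda(u-c[w])$.

### 2.2 Stationarity Measure

We use the projected gradient residual

$$r_u=u-\operatorname{proj}_{\mathcal U}(u-\nabla_uJ(u,w)),\qquad r_w=w-\operatorname{proj}_\Sigma(w-d(u)),$$

and set $R(u,w)^2=\|r_u\|^2+\|r_w\|^2$. It vanishes exactly at the critical points.

Two standard facts will be needed. Let $\mathcal N$ denote the normal cone. Since projections are nonexpansive,

$$g\in\nabla_uJ(u,w)+\mathcal N_{\mathcal U}(u)\quad\Longrightarrow\quad\|r_u\|\le\|g\|, \tag{1}$$

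and likewise for $r_w$. The variational inequality of the projection gives $|r_w(x)|^2\le\langle d(u)(x),r_w(x)\rangle$. Hence, at each pixel,

$$|r_w|^2\le\min\Big\{2,\ \sum_iw_id_i(u)-\min_id_i(u)\Big\}. \tag{2}$$

### 2.3 Inertial Bregman Scheme

Let $b(w)=\sum_{x,i}\varphi(w_i(x))$ and, as in [14], $D_b(w,w')=b(w')-b(w)-\langle\nabla b(w),w'-w\rangle$.

**Algorithm 1.** Set $w_i^0=1/C$ and $u^{-1}=u^0=c[w^0]$. For $k\ge0$, compute

$$\bar u^k=u^k+\alpha_k(u^k-u^{k-1}),\qquad u^{k+1}=\operatorname{proj}_{\mathcal U}\frac{\bar u^k-\tau\nabla F(\bar u^k)+\tau\lambda\,c[w^k]}{1+\tau\lambda}, \tag{3}$$

$$w^{k+1}=\arg\min_{w\in\Sigma}\big\{\sigma_{k+1}\langle w,d(u^{k+1})\rangle+D_b(w^k,w)\big\}. \tag{4}$$

For $\varphi(t)=t\log t$, step (4) reads $w_i^{k+1}\propto w_i^k\exp(-\sigma_{k+1}d_i(u^{k+1}))$. With $\alpha_k=1$ and constant $\sigma_k$, this is Algorithm 2 of [14]. (The formula printed there has a superfluous sum in the exponent. We use the step defined by the general scheme of that paper.)

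**Assumptions (A)**

(a) $\varphi$ is of class $C^2$ on $(0,1]$ and is extended to $0$ by its limit. Moreover, $\varphi''$ is positive and nonincreasing, $\varphi'(0^+)=-\infty$, and $t\varphi'(t)$ is bounded.

(b) $0<\tau\le1/L$, $\alpha_k\in[0,1]$ and $\sigma_k>0$.

Assumption (a) covers $t\log t$, $-\log t$, and $-t^r$ with $0<r<1$. Assumptions (A) are in force throughout. The lower bound also uses the following hypothesis, which holds for the values $C=4$, $\lambda=10^{-3}$, $a=1$ of [14].

**Assumption (H)** $C\ge3$ and $\lambda a\le1/100$.

A *constant* is a positive number depending only on $\lambda,a,\mathcal R,C,\tau,\varphi$. In particular, it is independent of the image and of the sequences $(\alpha_k)$ and $(\sigma_k)$. The letter $A$ denotes a constant that may change from line to line. Finally, we set

$$S_k=\sum_{j=1}^k\sigma_j,\qquad\theta_k=\frac{\sigma_k}{1+S_k},\qquad T_K=\sum_{k=1}^K\theta_k.$$

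## 3 Mathematical Preliminaries

### 3.1 Votes and Averaged Images

For $k\ge1$, let $v^k=S_k^{-1}\sum_{j=1}^k\sigma_ju^j\in\mathcal U$. Let $B(w)=b(w)-b(w^0)$, which is nonnegative on $\Sigma$ by Jensen's inequality.

**Lemma 1** *For $k\ge1$, the entries of $w^k$ are positive and, at each pixel,*

$$\varphi'(w^k_l)-\varphi'(w^k_i)=\sum_{j=1}^k\sigma_j(d_i-d_l)(u^j)=S_k\,(d_i-d_l)(v^k). \tag{5}$$

*Moreover, $w^k$ minimizes $J(v^k,\cdot)+B/S_k$ over $\Sigma$, and $\|r_w(v^k,w^k)\|^2\le AN/(1+S_k)$.*

*Proof.* Positivity follows from $\varphi'(0^+)=-\infty$. The optimality condition of (4) then says that $\sigma_jd_i(u^j)+\varphi'(w_i^j)-\varphi'(w_i^{j-1})$ does not depend on $i$. Summing over $j$ gives the first equality in (5). The second holds because $d_i-d_l$ is affine. Equation (5) is also the optimality condition for the convex function $J(v^k,\cdot)+B/S_k$.

At a given pixel, let $l$ minimize $d_l(v^k)$. Then

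$$\sum_iw_i^k(d_i-d_l)(v^k)\le\frac1{S_k}\sum_iw^k_i\big(\varphi'(1)-\varphi'(w_i^k)\big)\le\frac A{S_k},$$

and (2) gives the last claim. ■

### 3.2 Sensitivity of a Vote

The function $\Phi(p)=\varphi'(p)-\varphi'\big(\frac{1-p}{C-1}\big)$ is an increasing diffeomorphism from $(0,1)$ onto $\mathbb R$, with $\Phi(1/C)=0$. Let $P=\Phi^{-1}$. Set $\omega(t)=1/\varphi''(P(-t))$ for $t\ge0$, and $\kappa=2+1/\varphi''(1)$.

**Lemma 2** *The function $\omega$ is nonincreasing and $\int_0^\infty\omega\le1$. If $t\ge0$ and $\xi'\le-t$, then*

(a) $|P(\xi)-P(\xi')|\le\omega(t)\,|\xi-\xi'|$ *for all $\xi\le-t$;*

(b) $|P(\xi)-P(\xi')|\le\frac\kappa{1+t}\,|\xi-\xi'|$ *for all $\xi\in\mathbb R$.*

*Proof.* Since $\Phi'\ge\varphi''$, one has $P'\le1/(\varphi''\circ P)\le1/\varphi''(1)$. The monotonicity of $\varphi''$ gives that of $\omega$, and (a) follows. If $p\le1/C$, then $\frac{1-p}{C-1}\ge p$, so $\Phi'(p)\le2\varphi''(p)$. Hence $\omega(t)\le2P'(-t)$ and $\int\omega\le2/C\le1$. In particular, $\omega(t)\le1/t$.

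For (b), let $t>0$. The difference quotient of $P$ between $\xi$ and $\xi'$ is at most $2/t$. Indeed, this follows from $0<P<1$ if $|\xi-\xi'|\ge t/2$, and from (a) applied with $t/2$ otherwise. For all $t\ge0$, the quotient is also at most $1/\varphi''(1)$. These two bounds imply (b). ■

### 3.3 Linear Inertial Recursions

Let $q\in[0,1)$, and consider the seminorm $|(z,\delta)|_q=\big(z^2+\frac q{1-q}\delta^2\big)^{1/2}$ on $\mathbb R^2$. If $z^+=q(z+\alpha\delta)$ with $\alpha\in[0,1]$, expanding the squares gives

$$|(z^+,z^+-z)|_q^2=q\,|(z,\alpha\delta)|_q^2\le q\,|(z,\delta)|_q^2. \tag{6}$$

**Lemma 3** *Let $z_{-1}=z_0$ and $z_{k+1}=q\big(z_k+\alpha_k(z_k-z_{k-1})\big)+(1-q)g_k$ in $\mathbb R$. Then*

$$|z_{k+1}-g_k|\le|z_0-g_0|+\sum_{j=1}^k|g_j-g_{j-1}|.$$

*Proof.* By (6), $|(z_{k+1}-g_k,z_{k+1}-z_k)|_q\le|(z_k-g_k,z_k-z_{k-1})|_q$. Replacing $g_k$ by $g_{k-1}$ on the right costs at most $|g_k-g_{k-1}|$. We conclude by induction. ■

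Now set

$$q_0=\frac1{1+\tau\lambda},\qquad Q=q_0\Big(I-\frac\tau a\Lambda\Big),\qquad\nu=\frac14\log\frac1{q_0},\qquad A_0=\frac1{\sqrt{1-q_0}}\sum_{t\ge0}(2t+1)q_0^{t/4}.$$

The matrix $Q$ is symmetric with spectrum in $[0,q_0]$, and $A_0\ge1$.

**Lemma 4** *Let $y^k,g^k:\Omega\to\mathbb R^2$ satisfy $y^{-1}=y^0=g^0$ and*

$$y^{k+1}=Q\big(y^k+\alpha_k(y^k-y^{k-1})\big)+g^{k+1}.$$

*Let $\beta,\beta'\ge0$. If $|g^j(x)|\le\beta+\beta'e^{-\nu x_1}$ for all $x$ and all $j\le k$, then $|y^k(x)|\le A_0(\beta+\beta'e^{-\nu x_1})$ for all $x$.*

*Proof.* By linearity, $y^k=\sum_{t=0}^k\Gamma_{k,t}(Q)g^{k-t}$, where $\Gamma_{k,t}$ is a polynomial of degree at most $t$. The number $\Gamma_{k,t}(q)$ results from $t$ homogeneous scalar steps started at $(z,\delta)=(1,1)$, or at $(1,0)$ if $t=k$. By (6), the spectral norm of $\Gamma_{k,t}(Q)$ is at most $q_0^{t/2}/\sqrt{1-q_0}$.

Row $x$ of this matrix is supported on the pixels within graph distance $t$ of $x$, and there are at most $(2t+1)^2$ of them. By the Cauchy–Schwarz inequality, its $\ell^1$ norm is at most $(2t+1)q_0^{t/2}/\sqrt{1-q_0}$. On these pixels, $|g^{k-t}|\le q_0^{-t/4}(\beta+\beta'e^{-\nu x_1})$. Summing over $t$ gives the result. ■

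## 4 Convergence Analysis

We first control the chrominance block.

**Lemma 5** *There exist $g^{k+1}\in\nabla_uJ(u^{k+1},w^k)+\mathcal N_{\mathcal U}(u^{k+1})$ such that*

$$\sum_{k\ge0}\|g^{k+1}\|^2\le AN\qquad\text{and}\qquad\sum_{k\ge0}\|r_u(u^k,w^k)\|^2\le AN.$$

*Proof.* The point $u^{k+1}$ minimizes over $\mathcal U$ the $(\lambda+1/\tau)$-strongly convex function

$$\Psi(u)=F(\bar u^k)+\langle\nabla F(\bar u^k),u-\bar u^k\rangle+\frac1{2\tau}\|u-\bar u^k\|^2+\langle w^k,d(u)\rangle.$$

The descent lemma gives $J(u^{k+1},w^k)\le\Psi(u^{k+1})$. The convexity of $F$ gives $\Psi(u^k)\le J(u^k,w^k)+\frac1{2\tau}\|u^k-u^{k-1}\|^2$. Hence

$$J(u^{k+1},w^k)+\Big(\frac1{2\tau}+\frac\lambda2\Big)\|u^{k+1}-u^k\|^2\le J(u^k,w^k)+\frac1{2\tau}\|u^k-u^{k-1}\|^2. \tag{7}$$

Step (4) does not increase $J$. Since $0\le F(u)-F(0)\le\sum_x|\nabla u(x)|$, the oscillation of $J$ over $\mathcal U\times\Sigma$ is at most $AN$. Summing (7) therefore yields $\sum_k\|u^{k+1}-u^k\|^2\le AN$.

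By the optimality condition for $\Psi$, we may take

$$g^{k+1}=\nabla F(u^{k+1})-\nabla F(\bar u^k)-(u^{k+1}-\bar u^k)/\tau.$$

Its norm is at most $\frac2\tau(\|u^{k+1}-u^k\|+\|u^k-u^{k-1}\|)$, which gives the first bound. The map $r_u(\cdot,w^k)$ is $(2+L+\lambda)$-Lipschitz. By (1), $\|r_u(u^k,w^k)\|\le\|g^{k+1}\|+A\|u^{k+1}-u^k\|$, which gives the second. ■

This argument does not extend to the votes, because a small Bregman step does not imply a small residual. We use a second energy, evaluated at the averaged image.

**Proposition 1 (Upper bound)** *For every image, $\sum_{k\ge1}\theta_kR(u^k,w^k)^2\le AN$.*

*Proof.* For $k\ge1$, let $E_k=J(v^k,w^k)+B(w^k)/S_k$ and $t_k=\sigma_k/S_k$. Then $\theta_k\le t_k\le1$ and $v^{k+1}=(1-t_{k+1})v^k+t_{k+1}u^{k+1}$. We use in turn the minimality of $w^{k+1}$ from Lemma 1, the convexity of $J(\cdot,w^k)$ together with $B\ge0$, its $\lambda$-strong convexity, and Young's inequality:

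$$\begin{aligned}
E_{k+1}&\le J(v^{k+1},w^k)+B(w^k)/S_{k+1}\\
&\le E_k+t_{k+1}\big(J(u^{k+1},w^k)-J(v^k,w^k)\big)\\
&\le E_k+t_{k+1}\Big(\langle g^{k+1},u^{k+1}-v^k\rangle-\frac\lambda2\|u^{k+1}-v^k\|^2\Big)\\
&\le E_k+\frac1\lambda\|g^{k+1}\|^2-\frac\lambda4\,t_{k+1}\|u^{k+1}-v^k\|^2.
\end{aligned}$$

One has $v^1=u^1$, $E_1\le J(u^1,w^0)$ and $E_k\ge\min_{\mathcal U\times\Sigma}J$. Also, $\|u^{k+1}-v^{k+1}\|\le\|u^{k+1}-v^k\|$. Summing and applying Lemma 5, we get

$$\sum_{k\ge1}\theta_k\|u^k-v^k\|^2\le AN. \tag{8}$$

The map $d$ is Lipschitz on $\mathcal U$ with modulus $\lambda\sqrt C\operatorname{diam}\mathcal R$. By Lemma 1,

$$\|r_w(u^k,w^k)\|^2\le\frac{AN}{1+S_k}+A\|u^k-v^k\|^2.$$

Now $\sum_k\theta_k/(1+S_k)\le\int_0^\infty(1+t)^{-2}\,dt=1$. With (8), this gives $\sum_k\theta_k\|r_w(u^k,w^k)\|^2\le AN$. Lemma 5 bounds the contribution of $r_u$. ■

For comparison, we record the standard estimate for projected votes.

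**Proposition 2 (Projected votes)** *If (4) is replaced by $w^{k+1}=\operatorname{proj}_\Sigma(w^k-\sigma d(u^{k+1}))$ with $\sigma>0$, then $\sum_{k\ge1}R(u^k,w^k)^2\le A(1+1/\sigma)N$.*

*Proof.* This step decreases $J$ by at least $\|w^{k+1}-w^k\|^2/\sigma$. Thus Lemma 5 remains valid, and summing (7) also gives $\sum_k\|w^{k+1}-w^k\|^2\le A\sigma N$. Since $(w^k-w^{k+1})/\sigma\in d(u^{k+1})+\mathcal N_\Sigma(w^{k+1})$, the claim follows from (1). ■

## 5 Images with Slow Convergence

Assumption (H) holds throughout this section.

### 5.1 Construction

For $t\in\mathbb Z$, let $s(t)=1$ if $t\equiv0,1\pmod4$, and $s(t)=-1$ otherwise. We write $s(x)=s(x_1)$ and take $n$ even. Each pixel then has exactly one neighbor of the opposite sign, so $\Lambda s=2s$.

Fix an integer $\ell\ge1$, let $n>\ell$, and call the first $\ell$ columns the *seed*. On the seed, set $c_i^*=(1,0)$ for all $i$. Off the seed, set

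$$c_i^*(x)=\big(0,s(x)/3\big)\quad(i<C),\qquad c_C^*(x)=(1,0).$$

For small $h\in(0,1]$, let $\mathcal F$ be the family of images on these grids such that

$$\gamma|\nabla Y|^2\le a^2\qquad\text{and}\qquad\|c_i-hc_i^*\|_\infty\le h^2\quad\text{for all }i.$$

Both $\ell$ and $h$ will be constants. Until $h$ is fixed, the constants $A$ and those implied by $O(\cdot)$ do not depend on it.

The initial majority favors the striped candidates, although the uniform one has lower energy. We show that a front must cross the image from the seed before the residual becomes small (Proposition 3), and that by iteration $k$ it has crossed only $O(1+T_k)$ columns (Proposition 4).

Given $w\in\Sigma$, let $p=w_C$ off the seed and $p=1$ on the seed. For a field $y=(y_U,y_V)$, define

$$f(p)=\Big(p,\ (1-p)\frac s3\Big),\qquad M(y)=y_U-\frac s3\,y_V-\frac49.$$

Both maps are $2$-Lipschitz at each pixel, and $|f(p)|\le1$.

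**Lemma 6** *For every image in $\mathcal F$, every $w\in\Sigma$ and every field $y$:*

(a) $\|c[w]/h-f(p)\|_\infty\le h$;

(b) $\|\nabla F(hy)/h-\Lambda y/a\|_\infty\le46\,a^{-3}h^2\|y\|_\infty^3$;

(c) *off the seed and for $i<C$,* $\big|(d_i-d_C)(hy)/(\lambda h^2)-M(y)\big|\le h(2|y|+3)$.

*Proof.* (a) One has $f(p)=\sum_iw_ic_i^*$.

(b) Here $\nabla F(u)=\nabla^*\big(\nabla u/\sqrt{a^2+|\nabla u|^2}\big)$. We combine the inequality $0\le1/a-1/\sqrt{a^2+t^2}\le t^2/(2a^3)$ with $\|\nabla y\|_\infty\le2\sqrt2\|y\|_\infty$ and $\|\nabla^*z\|_\infty\le4\|z\|_\infty$.

(c) One has $M(y)=\frac12|y-c_i^*|^2-\frac12|y-c_C^*|^2$. Replacing $c^*$ by $c/h$ changes each of the two terms by at most $h(|y|+3/2)$. ■

### 5.2 Approximate Critical Points

**Proposition 3 (Uniqueness of the selection)** *There is a constant $\ell$ such that the following holds for all small enough $h$, with $\varepsilon_0=h^2\min\{1,\lambda/200\}$. For every image in $\mathcal F$, if $(u,w)\in\mathcal U\times\Sigma$ and $R(u,w)\le\varepsilon_0$, then $w_C\ge399/400$ off the seed.*

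*Proof.* *Step 1: linearization.* Let $\mu=\lambda a$ and $G=(I+\Lambda/\mu)^{-1}$. By the discrete maximum principle, $G$ has nonnegative entries and its rows sum to one.

Let $u^*$ be the unconstrained minimizer of $J(\cdot,w)$. All candidates lie in the disc of radius $2h$, and projecting each pixel onto this disc increases no term of $J$. By uniqueness, $\|u^*\|_\infty\le2h$, so $u^*\in\mathcal U$ for small $h$. The equation $\nabla_uJ(u^*,w)=0$ and Lemma 6(a)–(b) give $\|u^*/h-Gf(p)\|_\infty=O(h)$.

Let $u^+=u-r_u$. The vector $r_u+\nabla_uJ(u^+,w)-\nabla_uJ(u,w)$ belongs to $\nabla_uJ(u^+,w)+\mathcal N_{\mathcal U}(u^+)$. Strong convexity gives $\lambda\|u^+-u^*\|\le(1+L+\lambda)\|r_u\|$. Since $\|r_u\|\le h^2$, we obtain

$$\|u/h-Gf(p)\|_\infty=O(h). \tag{9}$$

A direct computation also gives

$$M(Gf(p))(x)=\frac59-\sum_{x'\in\Omega}G(x,x')\Big(1+\frac{s(x)s(x')}9\Big)\big(1-p(x')\big). \tag{10}$$

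*Step 2: the first bad column.* Suppose that the conclusion fails. Choose $x$ with $1-p(x)>1/400$ and with $j=x_1$ minimal. Then $j>\ell$, and $1-p(x')\le\frac1{400}+\mathbf 1_{x_1'\ge j}$ for all $x'$. By (10),

$$M(Gf(p))(x)\ge\frac59-\frac1{360}-(G\psi)(x),\qquad\psi(x')=\Big(1+\frac{s(j)s(x_1')}9\Big)\mathbf 1_{x_1'\ge j}.$$

The function $\psi$ depends only on the column. Extend it to $\mathbb Z$ by reflections about $1/2$ and $n+1/2$. Then $G\psi$ is its convolution with the one-dimensional Green function

$$G_t=G_0e^{-\nu_0|t|},\qquad2\cosh\nu_0=2+\mu,\qquad G_0=\sqrt{\frac\mu{\mu+4}}\le\frac1{20},$$

where $\nu_0>0$ and $\sum_tG_t=1$. As $n$ is even, $s$ is invariant under both reflections. The extension is therefore at most $1+s(j)s(t)/9$ at every $t$, and it vanishes for $j-\ell\le t<j$.

One has $\sum_{t\ge0}G_t=(1+G_0)/2$ and $\sum_{t>\ell}G_t\le e^{-\nu_0\ell}/2$. Sums of consecutive values of $s$ are bounded by $2$ in absolute value, so Abel summation gives $|\sum_{t\ge0}G_ts(j+t)|\le2G_0$. Consequently,

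$$(G\psi)(x)\le\frac{1+G_0}2+\frac{2G_0}9+e^{-\nu_0\ell}.$$

Choose $\ell$ such that $e^{-\nu_0\ell}\le1/360$. Then

$$M(Gf(p))(x)\ge\frac1{18}-\frac{13}{360}-\frac2{360}=\frac1{72}.$$

By (9) and Lemma 6(c), for small $h$,

$$(d_i-d_C)(u)(x)\ge\lambda h^2/100\qquad\text{for all }i<C. \tag{11}$$

*Step 3: contradiction.* Let $r=r_w(x)$, and let $w^+=w(x)-r$ be the projected vote. If $w_C^+=1$, then $|r|>1/400\ge\varepsilon_0$ for small $h$. Otherwise $w_i^+>0$ for some $i<C$. Moving mass from $i$ to $C$ is then feasible at $w^+$, and the optimality of the projection gives $r_i-r_C\ge(d_i-d_C)(u)(x)$. By (11), $|r|\ge\lambda h^2/(100\sqrt2)>\varepsilon_0$. Both cases contradict $R(u,w)\le\varepsilon_0$. ■

### 5.3 Speed of the Front

We compare Algorithm 1 with a linearized run that has no seed. Let $\pi_0=1/C$ and $\hat y^{-1}=\hat y^0=f(\pi_0)$, and define

$$\hat y^{k+1}=Q\big(\hat y^k+\alpha_k(\hat y^k-\hat y^{k-1})\big)+(1-q_0)f(\pi_k),$$

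$$\hat\xi_k=\lambda h^2\sum_{j=1}^k\sigma_jM(\hat y^j),\qquad\pi_k=P(\hat\xi_k).$$

One has $Q\mathbf 1=q_0\mathbf 1$ and $Qs=q_1s$, where $q_1=q_0(1-2\tau/a)$. By induction, $\hat y^k=(z_k,z_k's/3)$ for scalars $z_k,z_k'$. Thus $M(\hat y^k)=z_k-z_k'/9-4/9$ does not depend on the pixel, and neither does $\pi_k$.

The next lemma shows that inertial overshoot never makes this run favor candidate $C$.

**Lemma 7** *For all $k\ge1$, $M(\hat y^k)\le-1/27$.*

*Proof.* Let $k\ge0$ and assume the claim for the indices $1,\dots,k$. Then $\pi_0\ge\dots\ge\pi_k$. Lemma 3 with $q=q_0$ and $g_j=\pi_j$ gives $|z_{k+1}-\pi_k|\le\pi_0-\pi_k$, so $z_{k+1}\le1/C$.

Next, apply Lemma 3 to $z'$, with $q=q_1$ and $g_j=\frac{1-q_0}{1-q_1}(1-\pi_j)$. Here $g_0\le\dots\le g_k$ and $0\le g_0\le z_0'=1-1/C$. Hence

$$z'_{k+1}\ge g_k-(z_0'-g_0)-(g_k-g_0)\ge-(1-1/C).$$

As $C\ge3$, we get $M(\hat y^{k+1})\le\frac8{9C}-\frac13\le-\frac1{27}$. ■

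**Proposition 4 (Speed limit)** *Let $\ell$ be as in Proposition 3. There is a constant $A_2>\ell$ such that, for all small enough $h$, every image in $\mathcal F$ and every $k\ge1$,*

$$x_1\ge A_2(1+T_k)\quad\Longrightarrow\quad w_C^k(x)<1/C.$$

*Proof.* Let $y^k=u^k/h$ and $\bar y^k=\bar u^k/h$, and let $p^k$ be associated with $w^k$.

*Step 1: the run is almost linear.* We claim that, for small $h$ and all $k\ge0$, one has $\|y^k\|_\infty\le2A_0$ and

$$y^{k+1}=Q\bar y^k+(1-q_0)f(p^k)+e^k,\qquad\|e^k\|_\infty\le2h. \tag{12}$$

Initially $\|y^0\|_\infty\le2$. Assume the norm bound up to index $k$, and (12) before index $k$. Then $\|\bar y^k\|_\infty\le6A_0$. By Lemma 6(a)–(b), the argument of the projection in (3), divided by $h$, has the form (12) as soon as $46\tau a^{-3}(6A_0)^3h\le1$. For $h\le1/2$, Lemma 4 with $(\beta,\beta')=(2,0)$ bounds it by $2A_0$. If $\mathcal R$ contains the disc of radius $2A_0h$, the projection is inactive. This proves the claim.

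*Step 2: an envelope.* Set $\rho=\lambda h^2/54$ and $A_1=810A_0$. Take $h$ so small that $\rho\le1$ and $A_1e^{A_1}h\le1$. By Lemma 7, $\hat\xi_k\le-2\rho S_k$. Define $\beta_0=h$, $\beta_0'=e^{\nu\ell}$ and

$$\beta_k=\beta_{k-1}\big(1+A_1\rho\sigma_k\,\omega(\rho S_k)\big),\qquad\beta_k'=\beta'_{k-1}(1+A_1\kappa\theta_k).$$

Since $\omega$ is nonincreasing, $\sum_k\rho\sigma_k\omega(\rho S_k)\le\int_0^\infty\omega\le1$. Therefore

$$A_1\beta_k\le1\qquad\text{and}\qquad\beta'_k\le\exp(\nu\ell+A_1\kappa T_k). \tag{13}$$

Let $\mathcal B_k(x)=\beta_k+\beta_k'e^{-\nu x_1}$. This function is nondecreasing in $k$ and at least $h$. We prove by induction that

$$|p^k(x)-\pi_k|\le\mathcal B_k(x)\qquad\text{for all }x\in\Omega. \tag{14}$$

On the seed, (14) always holds because $\mathcal B_k\ge1$. Off the seed, it holds for $k=0$ because $p^0=\pi_0$.

*Step 3: the induction.* Let $k\ge1$, and assume (14) for all smaller indices. The difference $y^j-\hat y^j$ solves the recursion of Lemma 4. By Lemma 6(a) and (12), its forcing terms satisfy

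$$|g^0|\le2|p^0-\pi_0|+h,\qquad|g^{j+1}|\le2|p^j-\pi_j|+2h.$$

Hence $|y^j-\hat y^j|\le4A_0\mathcal B_{j-1}$ for $1\le j\le k$. Fix a pixel $x$ off the seed. Lemma 6(c) gives, at this pixel and for $i<C$,

$$\Big|\frac{(d_i-d_C)(u^j)}{\lambda h^2}-M(\hat y^j)\Big|\le8A_0\mathcal B_{j-1}+h(4A_0+3)\le15A_0\mathcal B_{j-1}.$$

Let $\xi=\Phi(p^k(x))$. The number $(1-p^k)/(C-1)$ is the mean of $w_1^k,\dots,w^k_{C-1}$, and $\varphi'$ is increasing. Thus $\xi$ lies between the smallest and the largest of the numbers $\varphi'(w_C^k)-\varphi'(w_i^k)$, $i<C$. By (5),

$$|\xi-\hat\xi_k|\le X+X'e^{-\nu x_1},\qquad X=A_1\rho\sum_{j=1}^k\sigma_j\beta_{j-1},\qquad X'=A_1\rho\sum_{j=1}^k\sigma_j\beta'_{j-1}. \tag{15}$$

Choose $\xi'$ with $|\xi'-\hat\xi_k|\le X$ and $|\xi-\xi'|\le X'e^{-\nu x_1}$. By (13), $X\le\rho S_k$, so $\xi'\le-\rho S_k$. Both parts of Lemma 2 apply with $t=\rho S_k$, and yield

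$$|p^k(x)-\pi_k|\le\omega(\rho S_k)\,X+\frac{\kappa X'}{1+\rho S_k}\,e^{-\nu x_1}.$$

For $j\le k$, one has $\omega(\rho S_k)\le\omega(\rho S_j)$ and, since $\rho\le1$, $\rho\sigma_j/(1+\rho S_k)\le\theta_j$. It follows that

$$\omega(\rho S_k)X\le\sum_{j=1}^k(\beta_j-\beta_{j-1})\le\beta_k,\qquad\frac{\kappa X'}{1+\rho S_k}\le\sum_{j=1}^k(\beta'_j-\beta'_{j-1})\le\beta'_k.$$

This proves (14).

*Step 4: conclusion.* Estimate (15) now holds for every $k\ge1$ and every pixel off the seed. It gives

$$\xi\le\rho S_k\big(-1+A_1\beta_k'e^{-\nu x_1}\big).$$

By (13), the right-hand side is negative when $\nu x_1>\nu\ell+\log A_1+A_1\kappa T_k$. In that case, $w_C^k(x)=P(\xi)<1/C$. We may take $A_2=1+\ell+(\log A_1+A_1\kappa)/\nu$. ■

### 5.4 Worst-Case Rate

We now fix $h$ small enough for Propositions 3 and 4, so that $h$ and $\varepsilon_0$ are constants. For given sequences $(\alpha_k)$ and $(\sigma_k)$, define

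$$\mathcal E_K=\sup_{\text{images}}\ \min_{1\le k\le K}\frac{R(u^k,w^k)^2}N.$$

**Proposition 5 (Exact rate)** *Let Assumptions (A) and (H) hold. There is a constant $A$ such that, for all inertial parameters, all stepsizes $(\sigma_k)$ and all $K\ge1$,*

$$\frac1{A(1+T_K)}\le\mathcal E_K\le\frac A{1+T_K}.$$

*The upper bound does not require (H).*

*Proof.* One has $R^2\le AN$ on $\mathcal U\times\Sigma$. Together with Proposition 1, this gives the upper bound.

For the lower bound, let $n$ be the smallest even integer with $n\ge A_2(1+T_K)$, and take an image of $\mathcal F$ with one row. By Proposition 4, $w_C^k(n,1)<1/C$ for $1\le k\le K$. By Proposition 3, $R(u^k,w^k)>\varepsilon_0$ for all these $k$. Hence $\mathcal E_K\ge\varepsilon_0^2/n$. ■

**Remark 1** If all rows of an image are identical, then each row of the iterates coincides with the run on a single row, and $R^2/N$ is unchanged. The lower bound therefore also holds for square images.

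## 6 Stepsize Choice

### 6.1 Constant and Increasing Stepsizes

If $(\sigma_k)$ is nonincreasing, then $\theta_k\le1/k$. Thus $T_K\le1+\log K$, however large the stepsizes are. For a constant stepsize $\sigma$, one also has

$$T_K=\sum_{k=1}^K\frac1{k+1/\sigma}\ge\log\frac{K+1}{1+1/\sigma}. \tag{16}$$

If $\sigma_k=(1+\delta)^k$ with $\delta>0$, then $\delta/(1+\delta)\le\theta_k\le1$. Propositions 2 and 5 give the following rates, for fixed $\sigma$ and $\delta$.

| Vote update | $\mathcal E_K$ | Iterations for $\mathcal E_K\le\varepsilon^2$ |
|---|---|---|
| Projection, constant stepsize | $O(1/K)$ | $O(\varepsilon^{-2})$ |
| Bregman, constant stepsize | $\Theta(1/\log K)$ | $\exp(\Theta(\varepsilon^{-2}))$ |
| Bregman, $\sigma_k=(1+\delta)^k$ | $\Theta(1/K)$ | $\Theta(\varepsilon^{-2})$ |

Conversely, every schedule satisfies $T_K\le\log(1+S_K)$. The rate $O(1/K)$ therefore *requires* $S_K$ to grow exponentially. For the Shannon entropy, such a schedule keeps the vote update explicit and free of projections.

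### 6.2 Time Needed to Select the Colors

The slowdown affects the selected colors as well as the residual. By Proposition 3, every critical point of an image in $\mathcal F$ selects candidate $C$ off the seed. Let $K^*$ be the first $k\ge1$ at which this candidate has the strictly largest vote at every pixel off the seed.

**Corollary 1** *Let Assumptions (A) and (H) hold, and consider an image of $\mathcal F$ of width $n$.*

(a) *If $(\sigma_k)$ is nonincreasing, then $K^*\ge\exp(n/A_2-2)$.*

(b) *If the rows of the image are identical, then $K^*\le(1+1/\sigma)e^{An}$ for a constant stepsize $\sigma$, and $K^*\le A(1+1/\delta)n$ for $\sigma_k=(1+\delta)^k$. With projected votes, $K^*\le A(1+1/\sigma)n$.*

*Proof.* (a) If $K^*$ is finite, Proposition 4 applied to the last column gives $n<A_2(1+T_{K^*})\le A_2(2+\log K^*)$.

(b) By Remark 1, we may assume $m=1$. By Proposition 3, $R(u^k,w^k)>\varepsilon_0$ for $1\le k<K^*$. Proposition 1 then gives $T_K\le An$ for all $K<K^*$. The first two bounds follow from (16) and from $\theta_k\ge\delta/(1+\delta)$. The third follows in the same way from Proposition 2. ■

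**Remark 2** The family $\mathcal F$ does not depend on $(\alpha_k)$ or $(\sigma_k)$. Proposition 4 and Corollary 1(a) therefore remain valid when these parameters are chosen adaptively, for instance by a restart rule.

**Remark 3** The experiments of [14] use $\tau=1.999/L$, which lies outside (A)(b). However, the proofs use the condition on $\tau$ only through $\tau\operatorname{Lip}(\nabla F)\le1$ and $\tau\Lambda/a\preceq I$. For one row, $\Lambda\preceq4I$, so both hold for $\tau\le2/L$, with $L=8/a$. The lower bound of Proposition 5, and Corollary 1 for identical rows, thus cover the published setting $\alpha_k=1$, $\sigma=100$, $\tau=1.999/L$.

## 7 Conclusion

We have shown that the worst-case rate of the inertial Bregman colorization scheme is determined by the single quantity $T_K$. With a constant stepsize, replacing the simplex projection by an entropic step turns $K$ into $\log K$. Neither inertia in $[0,1]$ nor another kernel satisfying (A) avoids this loss, whereas geometrically increasing stepsizes do.

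These are worst-case statements. The constants have not been optimized, the amplitude $h$ given by the proof is very small, and we make no claim about running times or visual quality on natural images. The lower bound is not established for $C=2$ or for $\lambda a>1/100$. For general two-dimensional images, the upper bound is proved only for $\tau\le1/L$.
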